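# A Randomized O(log² g) Approximation for Group Steiner Tree in Time M^{1+ε}

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the Group Steiner Tree Problem (GSTP) with $g$ groups, the recent algorithm MonoGST+ is fast but guarantees only the ratio $O(\sqrt g)$. The ratio $O(\log^2 g)$, whose exponent is optimal under a standard complexity assumption, has since been reached in polynomial time of large degree. We show that this ratio needs little more time than reading the input. For every fixed $\varepsilon>0$, our randomized algorithm SeqGST takes a connected undirected graph with nonnegative edge weights, runs in $O(M^{1+\varepsilon})$ time, and with high probability returns an $O(\log^2 g)$ approximation. Here $M$ is the total size of the graph and the groups, and the hidden constants depend on $\varepsilon$. The algorithm lists the vertices, with few repetitions, in a sequence that contains a constant-factor optimal tour as a subsequence. It then searches this sequence while keeping few partial solutions at each position. The result is theoretical, and its constants are large.

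## 1 INTRODUCTION

An instance of the Group Steiner Tree Problem (GSTP) consists of an edge-weighted undirected graph with $n$ vertices and $m$ edges, together with vertex sets $K_1,\dots,K_g$ called groups. A solution is a tree that meets every group, and its weight is to be minimized. The size of the instance is
$$M=n+m+\sum_{i=1}^g|K_i|.$$

**Application Scenarios.** GSTP models keyword search in databases and knowledge graphs [9, 20], team formation [18, 21], and circuit routing [15]. The graphs can have millions of vertices, so the degree of the running time matters as well as the ratio.

**Motivation.** One line of work emphasizes speed. Yang, Chen, He, and Cheng [23, Theorem 5] prove that their algorithm MonoGST+ has ratio $O(\sqrt g)$. With $n_1$ the size of the smallest group, it takes
$$O\big((m+n\log n)(g+n_1)+ng\log g+nn_1g+n_1g^2\big)$$
time.

A second line emphasizes the ratio. Following Chen and Zhu [6] and Hajiaghayi and Yun [13], Belgi and Nutov [2] obtain $O(\log\min\{n,g\}\log g)$, and hence $O(\log^2g)$. They note that their polynomial running time has a large exponent. Little room is left in the ratio: no polynomial-time algorithm achieves $\log^{2-\delta}g$ for a fixed $\delta>0$, unless NP has randomized quasi-polynomial-time algorithms [14]. Table 1 compares the two lines.

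**Table 1: Guarantees for GSTP. Here $\varepsilon>0$ is fixed.**

| Algorithm | Time Complexity | Approx. Ratio |
|---|---|---|
| DPBF [9] | $O(3^gn+2^g((g+\log n)n+m))$ | $1$ |
| ImprovAPP [21] | $O(g(m+n^2+n\log g))$ | $g-1$ |
| MonoGST+ [23] | $O(n(m+(n+g)g+n\log n))$ | $O(\sqrt g)$ |
| Tree embedding [10, 11] | polynomial | $O(\log^2n\log g)$ |
| Chen and Zhu [6] | $n^{O(1/\varepsilon)}\mathrm{poly}(g)$ | $O(\log^{1+\varepsilon}n\log g/\log\log n)$ |
| Hajiaghayi and Yun [13] | polynomial | $O(\log n\log g)$ |
| Belgi and Nutov [2] | polynomial | $O(\log\min\{n,g\}\log g)$ |
| **SeqGST** (randomized) | $O(M^{1+\varepsilon})$ | $O(\log^2g)$ |
| **Corollary 1(b)** (randomized) | $M^{1+o(1)}$ | $O(\log^2g\,(\log\log g)^{O(1)})$ |

**Our Work.** For every fixed $\varepsilon>0$, SeqGST achieves ratio $O(\log^2g)$ with high probability in $O(M^{1+\varepsilon})$ time (Theorem 3 and Corollary 1). Compared with MonoGST+, the ratio drops from $\sqrt g$ to $\log^2g$, and the factors $g$ and $n_1$ in the running time give way to $M^\varepsilon$. Compared with [2], the ratio has the same order whenever $g\le n^{O(1)}$, and the degree of the running time drops to $1+\varepsilon$. Thus the exponent of the ratio is conditionally optimal, while the exponent of the time is arbitrarily close to optimal. The proof has two ingredients.

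- **TourSeq** (Section 3) is given a budget $B$ and builds one sequence in which each vertex occurs $O(M^\varepsilon)$ times. With high probability, any $g$ vertices that can be visited within length $B$ can also be visited, in some order, by a subsequence of length $O(B)$.
- **RankPath** (Section 4) searches a vertex-colored directed acyclic graph (DAG) for a short path with many distinct colors. It loses a single factor $O(\log g)$ and keeps $O(M^\varepsilon)$ partial solutions per vertex.

## 2 PRELIMINARIES

### 2.1 Notation

The graph $G=\langle V,E,w\rangle$ is connected and undirected, and $w\ge0$. The groups are nonempty and listed explicitly, and $g\ge2$. A tree that meets all groups is a GST, and $\mathrm{OPT}$ is the least weight of a GST. Arithmetic operations on weights take unit time.

We write $d$ for the shortest-path distance and $\mathrm{Ball}(x,r)=\{y:d(x,y)\le r\}$. The *length* of a vertex sequence is the sum of the distances between consecutive entries. Its *diameter* is the largest distance between two entries. Logarithms are binary, and in asymptotic bounds they are taken to be at least one.

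The algorithm has an integer parameter $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant. We assume $M\ge2^t$, and otherwise use $2^t$ in place of $M$. Put
$$b=16^t,\qquad h=\lceil\log_bg\rceil,\qquad k=\lceil M^{3/t}\rceil. \tag{1}$$
In Sections 2–5, hidden constants are absolute except in Corollary 1(a), and $\tilde O$ hides a fixed power of $\log M$.

We use Mehlhorn's algorithm [19]. Given $X\subseteq V$, it finds in $O(m+n\log n)$ time a tree containing $X$ whose weight is at most twice the minimum.

### 2.2 Hubs

Fix a uniformly random order of $V$. Call $s$ a *hub* of $x$ if at most $k$ vertices of $\mathrm{Ball}(x,d(x,s))$ precede $s$ in this order. Let $H(x)$ be the set of hubs of $x$. It contains the first $k+1$ vertices of every ball around $x$. These sets are the all-distances sketches of Cohen [7], and the next lemma is standard.

**Lemma 1.** *With probability at least $1-1/M$, every $x$ satisfies $|H(x)|\le6(k+1)(1+\ln M)$. In $\tilde O(kM)$ time we can either compute all hubs with their distances or detect that this bound fails.*

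*Proof.* List $V$ by distance from $x$. The $i$-th vertex is a hub only if it is among the $k+1$ earliest, in the random order, of the first $i$ listed vertices. These events are independent, and their probabilities sum to at most $(k+1)(1+\ln n)$. A Chernoff bound and a union bound give the first claim.

Run Dijkstra's algorithm from each $s$, in the random order. When $x$ is extracted with distance $\delta$, accept it if at most $k$ of its known hubs lie within distance $\delta$. Relax only the edges of accepted vertices.

If $s\in H(x)$, then $s\in H(y)$ for every $y$ on a shortest $s$–$x$ path, because $\mathrm{Ball}(y,d(y,s))\subseteq\mathrm{Ball}(x,d(x,s))$. So $x$ is accepted with its exact distance. If $s\notin H(x)$, the first $k+1$ vertices of $\mathrm{Ball}(x,d(x,s))$ are already known hubs, and $x$ is rejected. Each vertex therefore scans its edges once per hub. We stop if some list exceeds the bound. □

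### 2.3 Offsets

Fix a budget $B>0$, and write $\mathrm{Ball}_i(x)=\mathrm{Ball}(x,16^iB/g)$. Let $\Lambda^i(x)$ consist of the vertices of $\mathrm{Ball}_{i+1}(x)$ that come no later than the first vertex of $\mathrm{Ball}_i(x)$. An *offset* of $x$ is a number $o\in\{0,\dots,t-1\}$ such that
$$\prod_{j=0}^h|\Lambda^{o+jt}(x)|\le k. \tag{2}$$
Call $B$ *regular* if every vertex has an offset.

The set $\Lambda^i(x)$ is an initial segment of $\mathrm{Ball}_{i+1}(x)$ in the random order. Hence $H(x)$ either reveals this set or shows that it has more than $k$ elements. In $\tilde O(kM)$ time we can therefore test regularity, choose an offset for each vertex, and compute the sets in (2) with their distances.

**Lemma 2.** *A fixed $B$ is regular with probability at least $1-1/M$.*

*Proof.* Let $\nu_i=|\mathrm{Ball}_i(x)|$. The size $|\Lambda^i(x)|$ is the least position that $\mathrm{Ball}_i(x)$ occupies in the order on $\mathrm{Ball}_{i+1}(x)$. Its expectation is $(\nu_{i+1}+1)/(\nu_i+1)$. It is independent of the order inside $\mathrm{Ball}_i(x)$, which determines the sizes with smaller indices. So the expectation of $\prod_{0\le i<t(h+1)}|\Lambda^i(x)|$ telescopes to at most $M$.

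By Markov's inequality and a union bound, with probability at least $1-1/M$ this product is at most $M^3$ for all $x$. Then one of the $t$ residue classes of $i$ contributes at most $M^{3/t}$. □

**Lemma 3.** *Let $B$ be regular, and let $X\subseteq V$ be nonempty with diameter $\delta\le B$. The members of $X$ have a common hub within distance $2b\max\{\delta,B/g\}$ of each of them.*

*Proof.* Take $x\in X$ with offset $o$. Let $r=16^{o+jt}B/g$ for the least $j\ge0$ that gives $r\ge\delta$. Then $j\le h$ and $r\le b\max\{\delta,B/g\}$. Let $s$ be the first vertex of $\mathrm{Ball}(x,r)$. By (2), fewer than $k$ vertices of $\mathrm{Ball}(x,16r)$ precede $s$. Every $y\in X$ satisfies $d(y,s)\le2r$ and $\mathrm{Ball}(y,2r)\subseteq\mathrm{Ball}(x,3r)$, so $s\in H(y)$. □

## 3 TourSeq: ONE SEQUENCE FOR ALL SHORT TOURS

### 3.1 Basic Idea

Suppose that we list the vertices cluster by cluster, recursively. A tour that follows this list may pay about $B$ at each of the $h$ scales, because it visits the clusters in the wrong order.

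We therefore also list the clusters in the order of a *guide*, which is the distance from some vertex. Where the tour advances steadily along the guide, this order is correct and costs nothing. Elsewhere we pay for the wrong order, but smaller pieces of the tour can then adopt new guides along which they advance further. The total advance never exceeds the length of the tour, and this bounds the payments of all scales together.

### 3.2 Algorithm Design

Let $B$ be regular. Fix $o$, and let $V_o$ be the set of vertices whose chosen offset is $o$. For $0\le j\le h$ and $s\in V$, define
$$r_j=16^{o+jt}B/g,\qquad C_{j,s}=\{x\in V_o:s\in\Lambda^{o+jt}(x)\},\qquad f_s=d(s,\cdot).$$
Then $r_j=br_{j-1}$, $r_0\le bB/g$, and $B\le r_h\le b^2B$. The *cell* $C_{j,s}$ lies in $\mathrm{Ball}(s,16r_j)$.

**Algorithm 1: TourSeq.** The output $\sigma_B$ is the concatenation of $\mathrm{Seq}(h,V_o,0)$ over $o=0,\dots,t-1$. Calls on empty sets are skipped.

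$\mathrm{Seq}(j,Y,f)$:

1. If $j=0$, output the vertices of $Y$ in any order and return.
2. Call $\mathrm{Sweep}(j-1,Y,f)$.
3. For each $\eta\in\{+1,-1\}$, and for all integers $i$ in increasing order, call $\mathrm{Sweep}(j-1,Y_{\eta,i},f)$, where
$$Y_{\eta,i}=\{x\in Y:|\eta f(x)-ir_{j-1}/2|\le14r_{j-1}\}.$$

$\mathrm{Sweep}(j,Y,f)$:

1. For each $s$ with $Y\cap C_{j,s}\ne\emptyset$, repeat 33 times: call $\mathrm{Seq}(j,Y\cap C_{j,s},f)$ and $\mathrm{Seq}(j,Y\cap C_{j,s},f_s)$.

### 3.3 Algorithm Analysis

#### 3.3.1 Approximation Ratio

Write $\mathrm{osc}(f,S)=\max_Sf-\min_Sf$.

**Lemma 4.** *Every nonempty $S\subseteq V_o$ of diameter $\delta\le13r_j$ lies in a cell $C_{j,s}$ with $\mathrm{osc}(f_s,S)\ge\delta/2-2r_j$.*

*Proof.* Let $s$ be the first vertex of $\bigcup_{x\in S}\mathrm{Ball}(x,r_j)$, and take $u\in S$ with $d(u,s)\le r_j$. For every $x\in S$, we have $d(x,s)\le14r_j$, and $s$ comes no later than the first vertex of $\mathrm{Ball}(x,r_j)$. Thus $S\subseteq C_{j,s}$. Some $v\in S$ has $d(u,v)\ge\delta/2$, and $f_s(v)-f_s(u)\ge d(u,v)-2r_j$. □

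We call this $s$ the *center* of $S$. Now fix a nonempty sequence of at most $g$ distinct vertices of $V_o$, of length at most $B$. Its consecutive pairs are called *steps*. The following decomposition is used only in the analysis.

**Strands.** The whole sequence is the only *strand* of level $h$. A strand of level $j\ge1$ is cut into strands of level $j-1$, called its *pieces*, as follows.

1. Delete the steps longer than $r_{j-1}$. This leaves contiguous *runs*, which may be single vertices.
2. A run of diameter less than $6r_{j-1}$ is one piece.
3. From any other run, repeatedly cut off the shortest prefix of diameter at least $6r_{j-1}$. The last vertex of the prefix also stays as the first vertex of the remainder. Once the remainder has diameter less than $6r_{j-1}$, merge it into the last prefix.

Each prefix has diameter less than $7r_{j-1}$. So every strand of level $j$ has diameter at most $13r_j$. Call it *full* if its diameter is at least $6r_j$, and *short* otherwise.

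The strands of one level share no step, and each vertex lies in one or two of them. To see the latter, note inductively that a vertex in two strands is an end of both, and that an end of a strand lies in only one of its pieces.

For a strand $S$ of level $j\ge1$, let $e(S)$ be the number of steps deleted from it, plus one if $S$ is short. If $y\ge1$ steps are deleted, $S$ has at most $y+1\le2y$ short pieces. If none is deleted, $S$ has at most one short piece, and it has none when $S$ is full. Therefore:

- $S$ has at most $2e(S)$ short pieces.
- If $e(S)=0$, all pieces of $S$ are full, and consecutive pieces share a vertex. There are at least two of them, since $6r_j>13r_{j-1}$.

**Lemma 5.** $\sum_{j=1}^hr_j\sum_{S\text{ of level }j}e(S)=O(b^2B)$.

*Proof.* Let $y_j$ be the number of steps deleted from strands of level $j$. A step is deleted at most once, so $\sum_jy_jr_{j-1}\le B$. By the count above, level $j$ has at most $1+2\sum_{i>j}y_i$ short strands. The sum is thus at most
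$$\sum_jy_jr_j+\sum_jr_j+2\sum_iy_i\sum_{j<i}r_j\le bB+2r_h+4B.\qquad\square$$

**Bundles.** A *bundle* $I$ of level $j$ is a nonempty set of strands of level $j$. One of them is its *leader*, and it has a 1-Lipschitz *guide* $f_I$. Its *value* $\mathrm{val}(I)$ is the oscillation of $f_I$ on the leader, so $\mathrm{val}(I)\le13r_j$. The strand of level $h$ forms a bundle with guide $0$.

The *children* of a bundle $I$ of level $j\ge1$ are formed from the pieces of all its strands. If $\nu_s$ of these pieces have center $s$, divide them arbitrarily into $\min\{\nu_s,33\}$ bundles with arbitrary leaders. The guide of such a child $J$ is whichever of $f_I$ and $f_s$ oscillates more on its leader. By Lemma 4,
$$\mathrm{val}(J)\ge\mathrm{osc}(f_I,\text{leader of }J),\qquad \mathrm{val}(J)\ge r_{j-1}\ \text{ if the leader of }J\text{ is full}. \tag{3}$$
Any two vertices in a bundle of level $j$ are within distance $32r_j$.

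For $I$ of level $j\ge1$, let $\mathrm{ch}(I)$ be its number of children, and put
$$e(I)=\sum_{S\in I}e(S),\qquad \mathrm{gain}(I)=\sum_{J\text{ child of }I}\mathrm{val}(J)-\mathrm{val}(I).$$
Call $I$ *straight* if $e(I)=0$ and $\mathrm{gain}(I)<r_{j-1}/2$.

**Lemma 6.** *Let $I$ have level $j\ge1$. If $e(I)=0$, then $\mathrm{gain}(I)\ge0$. If $I$ is straight, then it has only one strand, and the pieces $S_1,\dots,S_c$ of this strand, taken in order, form $c$ separate children. Moreover, there are then a sign $\eta$ and integers $i_1<\dots<i_c$ such that $|\eta f_I(x)-i_ar_{j-1}/2|\le14r_{j-1}$ for all $a$ and all $x\in S_a$.*

*Proof.* Write $r=r_{j-1}$ and assume $e(I)=0$. By (3), every child has value at least $r$. Call a center $s$ *crowded* if $\nu_s\ge33$. We form a family of real intervals.

- For each crowded $s$, take the interval spanned by the values of $f_I$ on $C_{j-1,s}$. Its length is at most $32r$, while the 33 children with center $s$ have total value at least $33r$.
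- Each piece whose center is not crowded is a child by itself. Take the interval spanned by $f_I$ on that piece. Its length is at most the value of the child.

Consecutive pieces of the leader share a vertex, so the family covers the interval spanned by $f_I$ on the leader. Hence $\mathrm{gain}(I)\ge0$, and $\mathrm{gain}(I)\ge r$ if some center is crowded.

Now let $I$ be straight. No center is crowded, so every piece is a separate child. No piece can be omitted from the cover, since its value would then contribute at least $r$ to the gain. Thus the leader is the only strand.

Choose pieces on which $f_I$ attains its minimum and its maximum over the leader. Together with the pieces between them, they already give a cover. So they are $S_1$ and $S_c$, in some order. Choose $\eta$ so that $\phi=\eta f_I$ attains its minimum in $S_1$ and its maximum in $S_c$.

Let $u_a$ be the vertex shared by $S_a$ and $S_{a+1}$, and let $v_a$ be the value of the child $\{S_a\}$. Since $\mathrm{val}(I)\le v_1+\phi(u_{c-1})-\phi(u_1)+v_c$, we have
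$$\frac r2>\mathrm{gain}(I)\ge\sum_{a=2}^{c-1}\Big(v_a-\big(\phi(u_a)-\phi(u_{a-1})\big)\Big).$$
Every term is nonnegative by (3). Therefore $\phi(u_a)-\phi(u_{a-1})>v_a-r/2\ge r/2$ for $2\le a<c$.

Set $i_a=\lfloor2\phi(u_{a-1})/r\rfloor$ for $a\ge2$, and $i_1=i_2-1$. These integers increase strictly. Each $S_a$ contains a vertex at which $\phi$ is within $r$ of $i_ar/2$, and $S_a$ has diameter at most $13r$. □

**Lemma 7.** *The sum of $\mathrm{ch}(I)\,r_j$ over all levels $j\ge1$ and all bundles $I$ of level $j$ that are not straight is $O(b^4B)$.*

*Proof.* Put $\gamma(I)=\mathrm{gain}(I)+15e(I)r_j$. At most $2e(I)$ children have a short leader, so (3) gives
$$\mathrm{ch}(I)\,r_{j-1}\le\mathrm{gain}(I)+13r_j+2e(I)r_{j-1}.$$
If $e(I)\ge1$, the right side is at most $\gamma(I)$. If $e(I)=0$, then $\gamma(I)\ge0$ by Lemma 6. If in addition $I$ is not straight, then $13r_j\le26b\,\mathrm{gain}(I)$. Thus $\gamma(I)\ge0$ always holds, and $\mathrm{ch}(I)r_j\le27b^2\gamma(I)$ whenever $I$ is not straight.

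The gains telescope to the total value of the bundles of level $0$. This total is at most $B$, because guides are 1-Lipschitz and leaders share no step. Lemma 5 now gives $\sum_I\gamma(I)=O(b^2B)$. □

**Theorem 1.** *Let $B$ be regular. For every sequence of at most $g$ distinct vertices with length at most $B$, some reordering of it is a subsequence of $\sigma_B$ and has length $O(tb^4B)$.*

*Proof.* First suppose that the sequence lies in one set $V_o$. Assign charges to bundles as follows.

- A bundle of level $0$ is charged $64r_0$ per vertex.
- A straight bundle is charged nothing.
- Any other bundle $I$, of level $j$, is charged $64\,\mathrm{ch}(I)r_j$.

The charges at level $0$ total at most $128gr_0\le128bB$. By Lemma 7, all charges total $O(b^4B)$.

We prove the following claim by induction on $j$. *Let $I$ be a bundle of level $j$ whose leader runs from $u$ to $v$, and let $Y\subseteq V_o$ contain the vertices of $I$. Then $\mathrm{Seq}(j,Y,f_I)$ has a subsequence $\tau$, with the same vertex set as $I$, such that the length of $(u,\tau,v)$ is at most the total charge of $I$ and its descendants.*

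For $j=0$, any order works, since each link costs at most $32r_0$.

Suppose that $I$ is straight. By Lemma 6, $S_a\subseteq Y_{\eta,i_a}$. The sweep of this set contains a call to which the induction hypothesis for $\{S_a\}$ applies. These sweeps occur in the order $a=1,\dots,c$. Each piece ends where the next begins, so the resulting walks concatenate at no extra cost. Dropping the auxiliary endpoints does not increase the length.

Suppose that $I$ is not straight. The sweep in step 2 contains a separate suitable call for each child, because each center has at most 33 children. Concatenate the children's walks in the order of these calls. This needs $\mathrm{ch}(I)+1$ extra links, each of length at most $32r_j$, and the charge of $I$ pays for them. The claim follows, and we apply it to the bundle of level $h$.

For a general sequence, its restriction to each $V_o$ has length at most $B$. Concatenate the subsequences obtained for these restrictions, using fewer than $t$ links of length at most $B$. Finally, delete repeated vertices. □

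#### 3.3.2 Time Complexity

For each sign $\eta$, a vertex $x$ lies in at most 57 of the sets $Y_{\eta,i}$. So a call of Seq at level $j$ passes $x$ to at most
$$115\cdot66\cdot|\Lambda^{o+(j-1)t}(x)|\le2^{13}|\Lambda^{o+(j-1)t}(x)|$$
calls at level $j-1$. By (2) and $h\le1+(\log g)/(4t)$, the number of occurrences of $x$ in $\sigma_B$ is at most
$$2^{13h}k=O(M^{7/t}). \tag{4}$$
A guide $f_s$ is evaluated only on a cell with center $s$, where its values are known. Each call forms its subcalls by sorting. Hence $\sigma_B$ is built in $\tilde O(M^{1+7/t})$ time.

## 4 RankPath: COLLECTING COLORS IN A DAG

### 4.1 Basic Idea

Let $D$ be a DAG with nonnegative arc lengths. Its number $|D|$ of vertices and arcs is at most $N=M^2$, and its vertices are numbered $1,2,\dots$ in topological order. Each vertex has at most one color from $\{1,\dots,g\}$.

A partial solution earns a credit $\rho>0$ for each color and pays for its length. Keeping only the best partial solution at each vertex fails, because it may have used up the colors that lie ahead. As in [2, 13], the damage from exchanging two partial solutions is bounded by the number of colors after their common prefix.

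We compensate for this damage with an artificial bonus, awarded to randomly chosen prefixes. Each award raises a *rank*. Ranks stay logarithmic, which limits the total bonus.

### 4.2 Algorithm Design

Let $\beta$ be the least power of two that is at least $16N^{1/(th)}$. Put
$$L=\lfloor\log N\rfloor+1,\qquad R=8th,\qquad A=\lceil6\beta\ln N\rceil,\qquad\alpha=1+4bR.$$

**Labels.** A *label* consists of a sequence of $p\le g$ vertices with distinct colors, called its *picks*, a rank in $\{0,\dots,R\}$ for each pick, and a *score*. Ranks are nonincreasing along the sequence.

**Anchors.** The *$j$-anchor* of a label is the sequence of its first $c_j(p)$ picks, where
$$c_0(p)=p,\qquad c_j(p)=\max\{0,(\lfloor p/b^j\rfloor-1)b^j\}\quad(1\le j\le h).$$
The number $c_j(p)$ is a multiple of $b^j$ and is nondecreasing in $p$. Moreover,
$$c_j(p)>p-2b^j,\qquad\text{and}\qquad c_j(p)\le p-b^j\ \text{ if }j\ge1\text{ and }c_j(p)>0. \tag{5}$$
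The $h$-anchor is empty. The $(j+1)$-anchor is determined by the $j$-anchor, and it is a proper prefix of it unless both are empty.

**Types and coins.** For vertices $v<x$, let $\lambda(v,x)\in\{1,\dots,L\}$ be the least $\ell$ with $\lfloor v/2^\ell\rfloor=\lfloor x/2^\ell\rfloor$. It cannot decrease when the interval $[v,x]$ grows.

Consider a label arriving at $x$, and a level $0\le j<h$. If its $j$-anchor $a$ is nonempty and ends at $v$, its *$j$-tag* is the following triple $(\ell,z,q)$.

- $\ell=\lambda(v,x)$.
- $z=1$ if pick number $b^j\lfloor p/b^j\rfloor$, which we call the *tested pick*, is a vertex numbered at least $2^{\ell-1}\lfloor x/2^{\ell-1}\rfloor$. Otherwise $z=0$.
- $q$ is the rank of $v$.

Its *$j$-key* is $(a,j,\ell,z,q)$, and we call $q$ the rank of the key. Every possible key has an independent coin, which shows heads with probability $1/\beta$. A coin is tossed when it is first inspected and is then remembered. An empty anchor has tag $(L+1,0,R)$ and no key.

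The *type* of a label is the list of its $h$ tags. The *rank sum* of a type is the sum of their third entries. The entries $\ell$ and $z$ serve only to obtain independence in Lemma 11.

**Promotion.** Suppose that the $j$-key of a label has rank $q<R$. Its *$j$-promotion* is a copy in which all ranks in the $j$-anchor are raised to at least $q+1$, and the score is increased by $2b^{j+1}\rho$. The type of the copy has a larger rank sum.

**Pruning.** Consider the candidate labels of one type at one vertex. Those with the same $j$-anchor form a *$j$-class*. The classes are nested, and there is a single $h$-class. Inside each $(j+1)$-class, sort the $j$-classes by their best score, highest first.

The *address* of a candidate is $(i_{h-1},\dots,i_0)$, where $i_j$ counts the $j$-classes ahead of its own within its $(j+1)$-class. A candidate *survives* if it is the best member of its $0$-class and $\sum_ji_j<A$.

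Ties in score are broken by a fixed order on names. A survivor is named by its vertex, type, and address. A candidate is named by the survivor it came from and the arc or promotion level used, and a fresh empty label has a fixed name. Pruning is thus a deterministic function of the named candidates.

**Algorithm 2: RankPath$(D,\rho)$.** Process each vertex $x$ in increasing order.

1. The initial candidates at $x$ are the labels sent to $x$, together with a fresh empty label of score $0$.
2. Process the types that have candidates at $x$ in increasing order of rank sum.
   - Prune the candidates of the type.
   - Inspect the coin of every key of every survivor. If a $j$-key shows heads and has rank below $R$, add the $j$-promotion of that survivor to the candidates at $x$.
3. For each survivor at $x$:
   - If $x$ has a color that the label lacks, append $x$ as a pick of rank $0$ and add $\rho$ to the score.
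   - Record the label. Send a copy along each arc leaving $x$, subtracting the arc length from its score.

Finally, return the picks of a recorded label of highest score.

### 4.3 Algorithm Analysis

#### 4.3.1 Approximation Ratio

**Lemma 8.** *Every vertex has at most $\Gamma=M^{O((\log t)/t)}$ survivors.*

*Proof.* Within a type, both $\ell$ and $q$ are nondecreasing in $j$. Survivors of one type have distinct addresses. So we may take
$$\Gamma=2^h\binom{h+L}{h}\binom{h+R}{h}\binom{h+A}{h}.$$
For every $y>0$, the binomial theorem gives $\binom{h+a}{h}\le y^h(1+1/y)^{h+a}\le(y+1)^he^{a/y}$. Use $y=t$ for the first two coefficients and $y=\beta t$ for the third. Since $\beta^h\le32^hN^{1/t}$, we get $\Gamma\le t^{O(h)}N^{O(1/t)}$. Finally, $h=O((\log M)/t)$, because $g\le M$ and $t\le\log M$. □

We choose $t_0$ large enough that $\Gamma\le N$. Then every run has at most $|D|(h+2)\Gamma\le N^3$ candidates and inspects at most $N^3$ keys.

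Every label arises from a fresh empty label through a *history* of picks, promotions, and moves along arcs. These moves form its *path*.

**Lemma 9.** *A label with $p$ picks has score at most $\alpha\rho p$ minus the length of its path.*

*Proof.* Fix $q<R$, and consider the promotions in the history that use a key of rank $q$. To a $j$-promotion whose anchor has $c$ picks, assign the real interval $[c,c+b^j/2)$. By (5), it lies in $[1,p+1)$.

Let the next such promotion have level $j'$ and an anchor with $c'$ picks. The first $c$ picks have rank above $q$ by then, so $c'>c$. If $j'\ge j$, both $c$ and $c'$ are multiples of $b^j$, so $c'\ge c+b^j$. If $j'<j$, the label already had at least $c+b^j$ picks, so (5) gives $c'>c+b^j-2b^{j-1}\ge c+b^j/2$.

The intervals are therefore disjoint, and the numbers $b^j$ sum to at most $2p$. These promotions add at most $4b\rho p$ to the score. Summing over the $R$ values of $q$, and adding $\rho p$ for the picks, proves the lemma. □

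**Lemma 10.** *With probability at least $1-2N^{-3}$, no key of rank $R$ is inspected.*

*Proof.* Suppose that the key $(a,j,\ell,z,q)$, with $q\ge1$, is inspected for a survivor with $p$ picks at $x$. Some promotion in its history raised the last pick of $a$ to rank $q$. That promotion took place at a vertex $x'\le x$. It used an inspected key $(a',j',\ell',z',q-1)$ showing heads, where $a$ is a prefix of $a'$. We have three constraints.

- $j'\le j$, since otherwise $|a'|\le c_{j'}(p)<c_j(p)=|a|$.
- $\ell'\le\ell$, by the monotonicity of $\lambda$.
- $|a'|-2b^j<|a|\le|a'|$, by (5) and $|a'|\le p$.

Given $a'$ and $j$, the last constraint leaves at most two choices for $a$, since $|a|$ is a multiple of $b^j$. There are two choices for $z$.

Whether a key is ever inspected is independent of its own coin. So the expected number $\nu_q(j,\ell)$ of inspected keys with given $j,\ell,q$ satisfies
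$$\nu_q(j,\ell)\le\frac4\beta\sum_{j'\le j,\ \ell'\le\ell}\nu_{q-1}(j',\ell').$$
For $\Phi_q=\sum_{j,\ell}2^{-j-\ell}\nu_q(j,\ell)$, this gives $\Phi_q\le(16/\beta)\Phi_{q-1}$. Also $\Phi_0\le N^3$. The expected number of inspected keys of rank $R$ is therefore at most
$$2^{h+L}N^3(16/\beta)^R\le2N^5\cdot N^{-8}.\qquad\square$$

Coins are reused at many vertices, so the candidates at a vertex could conceivably be biased toward keys that show tails. The next lemma rules this out.

**Lemma 11.** *Fix a vertex $x$ and a type $\tau$ that can occur at $x$. There is a set $F$ of keys, depending only on $x$ and $\tau$, with two properties. All keys of labels of type $\tau$ at $x$ lie in $F$. The named candidates of type $\tau$ at $x$ are determined by the coins outside $F$.*

*Proof.* Fix a level $j$ whose tag $(\ell,z,q)$ in $\tau$ has $\ell\le L$. Put
$$y=2^{\ell-1}\lfloor x/2^{\ell-1}\rfloor,\qquad W=[y-2^{\ell-1},y).$$
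For $y\le x'\le x$ and $v<x'$, we have $\lambda(v,x')=\ell$ exactly when $v\in W$. In that case, the bit of the tag compares the tested pick with $y$. We have $\lambda(v,x')<\ell$ exactly when $v\ge y$.

Let $F_j$ be the set of keys $(a,j,\ell,z,q)$ whose anchor ends in $W$. It contains the $j$-key of every label of type $\tau$ at $x$.

Call a pair $(x',\tau')$ *late* if $y\le x'\le x$ and the $j$-tag $(\ell',z',q')$ of $\tau'$ satisfies one of the following:

- $\ell'<\ell$;
- $\ell'=\ell$, and $(z',q')$ is lexicographically greater than $(z,q)$.

A candidate is late if its vertex and type form a late pair. The pair $(x,\tau)$ is not late. A key of $F_j$ can occur only at vertices $x'\ge y$. So at vertices up to $x$, every promotion by such a key produces a late candidate.

We claim that, at vertices up to $x$, every candidate derived from a late candidate is late. A promotion only raises ranks, so it preserves lateness. Consider a move from $x'$ along an arc, possibly after picking $x'\ge y$. If $\ell'<\ell$, the anchor ends at or after $y$, and this remains true. Suppose that $\ell'=\ell$. If the anchor does not change, neither does the tag. If it changes, then $x'$ was picked and becomes the tested pick, and there are three cases.

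- If $j=0$, the new anchor ends at $x'\ge y$.
- If $j\ge1$ and $z'=1$, the new anchor ends at the old tested pick, which is at or after $y$.
- If $j\ge1$ and $z'=0$, lateness forces $z=0$. The new anchor ends at the old tested pick, which lies in $W$. The new tag begins with $(\ell,1)$.

In each case the new candidate is late, which proves the claim.

Thus the candidates of a pair that is not late, at a vertex up to $x$, arise only from earlier pairs that are not late, apart from the fresh empty label. They arise through moves and through promotions by keys outside $F_j$. Pruning uses no coins. By induction on the processing order, these named candidates do not change when coins in $F_j$ change.

This holds for each $j$ and for all values of the other coins. We may therefore take $F=\bigcup_jF_j$. □

Write $\mathrm{col}(P)$ for the set of colors of a label or a path. Say that a label $P'$ *dominates* $P$ if
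$$\mathrm{score}(P')\ge\mathrm{score}(P)+\rho\,|\mathrm{col}(P')\setminus\mathrm{col}(P)|.$$
This relation is reflexive and transitive.

**Lemma 12.** *With probability at least $1-1/N$, every candidate is dominated by a survivor at the same vertex.*

*Proof.* Let $P$ be a candidate whose address has sum at least $A$. List the classes counted by its address, from level $h-1$ down to level $0$, and in sorted order within each level. Call the first $A$ of them the *rivals* of $P$.

The best member of the $i$-th rival has address sum $i-1$, so it survives. A level with a rival has at least two classes, so the type prescribes nonempty anchors at that level. Hence the rivals, each taken at its own level, have $A$ distinct keys.

Fix a vertex and a type, and condition on the coins outside the set $F$ of Lemma 11. This fixes the candidates and their rivals, while the coins of the rivals remain independent. For a given candidate, all of these coins show tails with probability $(1-1/\beta)^A\le N^{-6}$. Summing over vertices and types, the expected number of candidates for which this happens is at most $N^{-3}$.

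By Lemma 10, with probability at least $1-3N^{-3}\ge1-1/N$ there is no such candidate and no key of rank $R$ is inspected. Assume this event, and use downward induction on the rank sum.

If the address of $P$ has sum less than $A$, the best member of its $0$-class survives and dominates $P$. Otherwise some rival, say of level $j$, shows heads. Its best member $P'$ survives, and $\mathrm{score}(P')\ge\mathrm{score}(P)$. The two labels share their $(j+1)$-anchor, so $|\mathrm{col}(P')\setminus\mathrm{col}(P)|<2b^{j+1}$ by (5). The $j$-promotion of $P'$ therefore dominates $P$. It is a candidate with a larger rank sum, so a survivor dominates it. □

**Theorem 2.** *RankPath always returns some number $p$ of vertices with distinct colors that lie on a path of length at most $\alpha\rho p$. With probability at least $1-1/N$, every path $P^*$ of $D$ satisfies*
$$\alpha\rho p\ge\rho\,|\mathrm{col}(P^*)|-\mathrm{length}(P^*). \tag{6}$$

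*Proof.* The label recorded at vertex $1$ has nonnegative score, and hence so does the returned label. Lemma 9 gives the first claim.

Assume the event of Lemma 12. Follow $P^*$, starting from the fresh empty label at its first vertex. We maintain a current label and a set $Z$, initially empty. The set $Z$ contains the colors of the current label and of the processed vertices of $P^*$. The score of the current label is at least $\rho|Z|$ minus the length traversed so far.

At each vertex, replace the current candidate by a survivor that dominates it, and add the survivor's colors to $Z$. Domination pays for the growth of $Z$. Then apply step 3 and add the color of the vertex, if any, to $Z$. If this color is new to $Z$, the vertex is picked and the score grows by $\rho$. Moving along the next arc also preserves the invariant.

At the last vertex, a label is recorded whose score is at least the right side of (6). The returned label scores at least as much, and its score is at most $\alpha\rho p$ by Lemma 9. □

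#### 4.3.2 Time Complexity

Store the sequences of picks in a trie, so that equal anchors are equal nodes. Each node holds persistent balanced search trees of its colors and of its ancestors. The ranks of a label are stored as $R$ breakpoints, and the coins are stored in a dictionary. The types present at a vertex are kept in a priority queue, and pruning takes $O(h)$ rounds of sorting.

Since $h$ and $R$ are $O(\log M)$, each candidate costs $\tilde O(1)$ time. By Lemma 8, every run takes $\tilde O(|D|\,\Gamma)$ time.

## 5 SeqGST: THE COMPLETE ALGORITHM

### 5.1 Basic Idea

We turn $\sigma_B$ into a sparse DAG by routing the links between its entries through hubs. We then cover the groups greedily with paths found by RankPath. Hubs also make it cheap to try all roots: a root $u$ sees only the vertices that have $u$ as a hub, so each vertex takes part in few trials.

### 5.2 Algorithm Design

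For a regular budget $B$ and a vertex $u$, let $V_u$ be the set of vertices $x$ that belong to some group and satisfy $u\in H(x)$ and $d(x,u)\le2bB$. Build a DAG $D_u$ by scanning $\sigma_B$. At each occurrence of a vertex $x\in V_u$, do the following.

- Create a *chain* with one node of color $i$ for each group $K_i$ that contains $x$. Join these nodes by arcs of length zero.
- For each $s\in H(x)$, create an uncolored *lane node* of $s$, with an arc of length $d(x,s)$ from the end of the chain. If $s$ already had a lane node, add two arcs from the most recent one: an arc of length zero to the new lane node, and an arc of length $d(s,x)$ to the start of the chain.

The order of creation is topological. Every path in $D_u$ corresponds to a walk of the same length in $G$.

Put $\Delta=c_*tb^5B$, where $c_*\ge1$ is a sufficiently large absolute constant.

**Algorithm 3: SeqGST.**

1. Find the least $w^*\ge0$ such that some component of the subgraph of edges of weight at most $w^*$ meets all groups. If $w^*=0$, return a spanning tree of that component.
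2. Compute the hubs. If the bound of Lemma 1 fails, go to step 4.
3. For $i=1,\dots,\lceil\log n\rceil+1$, set $B=2^iw^*$. If $B$ is regular, build $\sigma_B$ and run the following *trial* for each $u$ such that $V_u$ meets all groups.
   - Start with $U=\{1,\dots,g\}$ and $X=\emptyset$.
   - While $U\ne\emptyset$, run RankPath with fresh coins on $D_u$, keeping only the colors in $U$ and setting $\rho=2\Delta/|U|$. If it returns fewer than $|U|/(2\alpha)$ picks, abandon the trial. Otherwise remove their colors from $U$, and add the corresponding vertices of $G$ to $X$.
   - If $U$ becomes empty, return the tree that Mehlhorn's algorithm finds for $X$.
4. Return any spanning tree of $G$.

### 5.3 Algorithm Analysis

The output is always a GST. Each successful call of RankPath shrinks $|U|$ by a factor of at least $1-1/(2\alpha)$. So a trial makes at most $\min\{g,\,2\alpha\ln g+1\}$ calls.

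#### 5.3.1 Approximation Ratio

**Lemma 13.** *If $B\ge2\,\mathrm{OPT}$ is regular, then some $D_u$ has a path of length at most $\Delta$ that contains all $g$ colors.*

*Proof.* Choose one vertex of each group in an optimum tree. List the distinct chosen vertices in depth-first order. This sequence has length, and hence diameter, at most $B$. By Lemma 3, it lies in some $V_u$. By Theorem 1, a reordering of it with length $O(tb^4B)$ is a subsequence of $\sigma_B$.

Traverse the chains of these occurrences. Between consecutive vertices $x$ and $y$, use the lane of the common hub that Lemma 3 gives for $\{x,y\}$. This costs at most $4b(d(x,y)+B/g)$. There are fewer than $g$ such links, so the total length is $O(tb^5B)$. □

**Lemma 14.** *A trial that is not abandoned returns a tree of weight $O(t^2b^6\log^2g)\cdot B$.*

*Proof.* By Theorem 2, a call that returns $p$ picks places them on a walk of length at most $2\alpha\Delta p/|U|$. Over the whole trial, the fractions $p/|U|$ sum to at most $\sum_{i\le g}1/i$. Each of the $O(\alpha\log g)$ walks contains a vertex of $V_u$, so it can be joined to $u$ at cost at most $2bB\le\Delta$.

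Thus $X$ lies in a connected subgraph of weight $O(\alpha\Delta\log g)$. Mehlhorn's algorithm loses at most a factor of two, and $\alpha=O(bt\log g)$. □

#### 5.3.2 Time Complexity

Step 1 takes $\tilde O(M)$ time by binary search over the edge weights, and step 2 takes $\tilde O(kM)$ time. There are $O(\log n)$ budgets.

A vertex $x$ lies in at most $|H(x)|$ of the sets $V_u$. Let $g_x$ be the number of groups that contain $x$. By (4) and Lemma 1, each budget satisfies
$$\sum_u|D_u|\le O(M^{7/t})\sum_x|H(x)|\,\big(|H(x)|+g_x\big)=\tilde O(M^{1+13/t}).$$
One scan of $\sigma_B$ builds all these DAGs within the same bound. For $t\ge t_0$ and $M\ge2^t$, each has size at most $N=M^2$, as Section 4 requires. Mehlhorn's algorithm runs at most once, and the walks in Lemma 14 are never expanded. The total time is
$$\tilde O(\alpha\,\Gamma M^{1+13/t})=2^{O(t)}M^{1+O((\log t)/t)}. \tag{7}$$
Here the logarithmic factors are absorbed because $t\le\log M$ implies $\log M\le M^{(\log t)/t}$. Using $2^t$ in place of a smaller $M$ affects only the factor $2^{O(t)}$.

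**Theorem 3.** *Let $t\ge t_0$ be an integer. On a connected undirected graph with nonnegative edge weights and $g\ge2$ nonempty groups, SeqGST always returns a GST in $2^{O(t)}M^{1+O((\log t)/t)}$ time. With probability at least $1-3/M$, its weight is at most $2^{O(t)}\log^2g\cdot\mathrm{OPT}$.*

*Proof.* The time bound is (7). If $w^*=0$, the output is optimal. Otherwise $w^*\le\mathrm{OPT}\le nw^*$, so some budget $B$ in step 3 lies between $2\,\mathrm{OPT}$ and $4\,\mathrm{OPT}$. This budget does not depend on any random choice. By Lemmas 1 and 2, with probability at least $1-2/M$ step 2 succeeds and $B$ is regular.

Consider the trial for this $B$ and the vertex $u$ of Lemma 13. For every $U$, the path of that lemma contains all colors in $U$. So (6) gives
$$\alpha\rho p\ge\rho|U|-\Delta=\Delta,$$
that is, $p\ge|U|/(2\alpha)$. The trial makes at most $g$ calls, so it is abandoned with probability at most $g/N\le1/M$.

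Hence, with probability at least $1-3/M$, the algorithm returns in this trial or an earlier one, with a budget of at most $4\,\mathrm{OPT}$. Lemma 14 and $b=16^t$ complete the proof. □

**Corollary 1.** *On the instances of Theorem 3, each of the following is achieved with probability at least $1-3/M$:*

*(a) for every fixed $\varepsilon>0$, ratio $O(\log^2g)$ in $O(M^{1+\varepsilon})$ time;*

*(b) ratio $O(\log^2g\,(\log\log g)^{O(1)})$ in $M^{1+o(1)}$ time.*

*Proof.* For (a), take $t$ to be a sufficiently large constant. For (b), if $g\le\sqrt{\log M}$, run the exact algorithm DPBF [9], whose time in Table 1 is then $M^{1+o(1)}$. Otherwise take $t=t_0+\lceil\log\log\log(g+16)\rceil$. Then $t\to\infty$ as $M\to\infty$, and $2^{O(t)}=O((\log\log g)^{O(1)})$. □

## 6 RELATED WORK

### 6.1 Polylogarithmic-Approximation Algorithms

Garg, Konjevod, and Ravi [11] round a linear program on trees. The extension to general graphs pays for a tree embedding [10]. Chekuri and Pál [5] avoid that loss in quasi-polynomial time.

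The closest works are [2, 6, 13]. Chen and Zhu [6] and Hajiaghayi and Yun [13] represent tours by recursively built DAGs of polynomial size. They bound this size by telescoping the growth of balls across scales, a device familiar from [10] that also underlies Lemma 2. Their subproblems name the endpoints of a subwalk. TourSeq names only a set and a guide, which allows size $O(M^{1+\varepsilon})$.

Exchanging partial solutions at a cost measured by the replaced suffix is due to [13]. Belgi and Nutov [2] bound this cost along every execution and give each step a fixed credit. The proof of Theorem 2 follows their way of tracing a comparison path. Their states also record the number of steps and a length counter. RankPath merges these into one score and bounds the number of labels by random promotion.

### 6.2 Fast and Exact Algorithms

KeyKG⁺ [20] and ImprovAPP [21] have ratio $g-1$. Trees of bounded depth give ratio $O(g^\delta)$ for every fixed $\delta>0$, in time whose degree grows as $\delta$ decreases [4, 15]. MonoGST+ [23] is an efficient algorithm for depth two. Like that analysis, Lemma 14 charges each greedy round according to the number of groups still uncovered. Exact dynamic programming [9] takes time exponential in $g$.

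### 6.3 Other Sources of Technique

The sequence $\sigma_B$ relaxes a universal tour [16] by allowing repeated vertices. Copies of vertices also appear in multi-embeddings [1] and DAG projections [12]. Charging the crooked parts of a curve to its increase in length across scales goes back to Jones [17]. Separating the parts of a path that are monotone in the distance from a source appears in Blum et al. [3]. Lemma 3 and the hierarchy of ranks are in the spirit of the sampling of Thorup and Zwick [22]. The geometrically spaced anchors resemble exponential histograms [8].

## 7 CONCLUSION

For every fixed $\varepsilon>0$, GSTP has a randomized $O(\log^2g)$ approximation in $O(M^{1+\varepsilon})$ time. TourSeq reduces the problem to a path problem in a small DAG at a constant loss. RankPath and greedy covering then lose one logarithm each.

The result has three limitations. First, our bound on the constant in the ratio is $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. We have not implemented SeqGST and make no claim about its practical performance. Second, MonoGST+ keeps the better time bound when both $g$ and $n_1$ are very small. Third, SeqGST is randomized, whereas the algorithms of [2, 13, 23] are deterministic. We leave open whether the ratio $O(\log^2g)$, with an absolute constant, can be reached in $\tilde O(M)$ time.
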